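# Where Exploration Settles in Stochastic Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic regret of the standard policies for stochastic bandits with side observations, on every undirected graph. Under mild conditions on the rewards, UCB-N and Thompson sampling *localize*. Almost surely, all but finitely many of their suboptimal pulls fall on a random induced union of cliques, and $R(n)/\ln n$ converges to an explicit weight of this subgraph. We characterize the subgraphs that occur with positive probability and identify the second-order fluctuations. The regret constant is therefore random in general, and one extra edge can multiply it by $\Omega(\sqrt K)$. UCB-MaxN has instead a deterministic constant, which we compute. It can be linear in $K$ on a graph covered by two cliques, which disproves the published bound for this policy.

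## 1 INTRODUCTION

In a stochastic multi-armed bandit, a decision maker pulls one of $K$ arms in each round. Her regret $R(n)$ is the mean reward she forgoes over $n$ rounds by not always pulling the best arm. For upper confidence bound (UCB) policies and Thompson sampling, the regret obeys a law of large numbers [7, 8],

$$R(n)=(A+o(1))\ln n\quad\text{almost surely},\tag{1}$$

where $A$ is a deterministic sum with one term per suboptimal arm.

Caron, Kveton, Lelarge and Bhagat [5] studied the case where a pull also reveals the rewards of neighboring arms in a graph. They proposed the policies UCB-N and UCB-MaxN and analyzed them through clique coverings. Since neither policy uses cliques, they asked which subgraph structure really governs the problem.

We answer this question for both policies, and for Thompson sampling with side observations (TS-N). First, we show that (1) holds for UCB-N and TS-N with a *random* constant $A$. The governing structure is a *stable packing*: a family of mutually non-adjacent cliques whose exploration gives every other arm the observations it needs. Each run ends up on a stable packing, and each stable packing has positive probability (Theorem 1). Ties between suboptimal arms are allowed. Then, we show that the constant of UCB-MaxN is given by a greedy recursion (Theorem 2). Finally, we work out examples, one of which refutes Theorem 3 of [5] (Section 6).

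## 2 RELATED WORK

Side observations were introduced by Mannor and Shamir [11] for adversarial rewards. In the stochastic case, Cohen et al. [6] replaced clique coverings by independent sets for an elimination policy. Lykouris et al. [10] bounded the regret of TS-N and of a horizon-tuned UCB-N by $O(\ln(Kn)\ln n\,\max_I\sum_{i\in I}1/\Delta_i)$, where $I$ ranges over independent sets and $\Delta_i$ is the gap of arm $i$. Mehta [13] replaced the factor $\ln n$ by the logarithm of the independence number. These are upper bounds, and they do not identify the arms that get explored.

The best achievable constant is the value of a covering linear program, studied by Buccapatnam et al. [4], Wu et al. [17] and Marinov et al. [12]. Their policies solve such programs explicitly, whereas the policies considered here use only neighborhoods.

Without side observations, strong laws and central limit theorems are due to Cowan and Katehakis [7] and Fan and Glynn [8]. Like [8], we represent the evidence against an arm as a random walk on a logarithmic time scale. In their setting the arms decouple. In ours they interact.

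Localization has precedents outside bandits. It occurs in inhibitory neural networks [9], and Shcherbakov and Volkov [16] proved it for a growth process on a cycle that feeds the least loaded neighborhood. Menshikov and Shcherbakov [14] proved that an attractive growth process localizes on a clique. We share their strategy of bounding the probability of being trapped from below, uniformly over starting states. Independent sets also arise as equilibria of public goods games on networks [3], as do disjoint unions of cliques [15]. Our processes are driven by reward noise, which breaks ties at every time scale. Handling this is the main difficulty of the proof.

## 3 SIDE OBSERVATIONS

The arms are the vertices of an undirected graph $G=(V,E)$. Pulling $i$ yields one observation of each arm of its neighborhood $N(i)$, which includes $i$. The successive observations $X_{i,1},X_{i,2},\dots\in[0,1]$ of arm $i$ are i.i.d., and different arms are independent. We assume a unique optimal arm $i^*$, of mean $\mu^*$. The regret is $R(n):=\sum_i\Delta_iT_i(n)$, in the notation of Table 1.

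| | |
|---|---|
| $\mu_i,\ \sigma_i^2,\ \Delta_i$ | mean, variance and gap $\mu^*-\mu_i$ of arm $i$ |
| $T_i(t),\ O_i(t)$ | numbers of pulls and observations of $i$ after $t$ rounds |
| $\overline X_{i,m}$ | mean of the first $m$ observations of $i$ |
| $S_i(m)$ | centered sum $m(\overline X_{i,m}-\mu_i)$ |
| $U$ | $V\setminus N(i^*)$, the arms not seen from $i^*$ |
| $\mathcal F_t$ | history after $t$ rounds |

Table 1: Notation

Constants in $O(\cdot)$, and the letter $c>0$, depend only on the graph and the reward distributions.

### 3.1 POLICIES

The *index* of arm $i$ in round $t$ is its empirical mean plus $\sqrt{2\ln t/O_i(t-1)}$, as in [2, 5]. Ties are broken by a fixed rule.

- **UCB-N** pulls the arm of largest index.
- **UCB-MaxN** takes the arm $i$ of largest index as its *target*, and pulls the arm of $N(i)$ with the largest empirical mean.
- **TS-N** draws a sample $\theta_i$ from the Beta posterior of each arm, computed from a uniform prior and all observations. It pulls the arm with the largest sample.

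**Assumption A.** For UCB-N, $\mathbb P(X_{i,1}>\mu^*)>0$ for all $i\in U$. For TS-N, rewards are Bernoulli with means in $(0,1)$.

Bernoulli rewards with means in $(0,1)$ satisfy both conditions. Each suboptimal arm has a *demand* $b_i$ and a noise coefficient $\kappa_i$:

$$b_i=\frac2{\Delta_i^2},\quad \kappa_i=\frac2{\Delta_i}\quad\text{(UCB)},\qquad b_i=\frac1{\mathrm{kl}(\mu_i,\mu^*)},\quad \kappa_i=b_i\ln\frac{\mu^*(1-\mu_i)}{\mu_i(1-\mu^*)}\quad\text{(TS-N)}.$$

Here kl is the Bernoulli divergence. In both cases $b_i$ is strictly increasing in $\mu_i$. We record a standard estimate.

**Lemma 1.** *Under each policy, the number of suboptimal pulls by time $t$ is at most $O(\ln t)+Y$, for one integrable variable $Y$. Almost surely every arm is observed infinitely often.*

*Proof.* Consider the UCB policies. By Hoeffding's inequality, the number of rounds in which some empirical mean is off by more than its bias term is integrable. In any other round, a suboptimal arm of largest index has $O_i\le 8\ln t/\Delta_i^2$, and it gets observed. UCB-MaxN may also target $i^*$ and pull $j\ne i^*$. Then both arms get observed, and one of them was unobserved or had its empirical mean off by $\Delta_j/2$. This happens an integrable number of times. Finally, the index of $i^*$ tends to $\mu^*$ and is infinitely often the largest, while an arm observed finitely often would have index tending to infinity.

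For TS-N, fix $\mu_i<x<y<\mu^*$. The number of pulls of $i$ with empirical mean above $x$ is integrable. If this mean is at most $x$ and $O_i$ exceeds a large multiple of $\ln t$, then $\theta_i>y$ has probability at most $t^{-2}$. Let $p_m$ be the posterior probability of $\theta_{i^*}>y$ after $m$ observations of $i^*$. Agrawal and Goyal [1, Lemmas 1 and 4] show that pulling $i$ with $\theta_i\le y$ is conditionally at most $1/p_m-1$ times as likely as pulling $i^*$, and that $\sum_m\mathbb E[1/p_m-1]<\infty$. Each pull of $i^*$ increases $m$, so the number of these pulls is integrable too. Finally, each posterior either freezes or concentrates at a mean below 1. An arm observed finitely often would thus be pulled with probability bounded below, which is impossible. □

### 3.2 STABLE PACKINGS

A *packing* is a set $F\subset U$ whose induced subgraph is a disjoint union of cliques, each consisting of arms of equal mean. The letter $C$ denotes one of these components. We write $b_C,\Delta_C,\kappa_C$ for the common values on $C$, and $T_C:=\sum_{i\in C}T_i$. The *cost* and *potential* of $F$ are

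$$\rho(F):=\sum_C\Delta_Cb_C,\qquad \omega(F):=\sum_Cb_C^2 .$$

A *transversal* of $F$ contains one arm of each clique. It is an independent set with the same cost and potential.

For an *outsider* $j\in U\setminus F$, let

$$\mathrm{lo}(j):=\sum_{C\subset N(j)}b_C,\qquad \mathrm{hi}(j):=\sum_{C\cap N(j)\neq\emptyset}b_C .$$

We call $j$ *exposed* if $\mathrm{lo}(j)<b_j$, *neutral* if $\mathrm{lo}(j)=\mathrm{hi}(j)=b_j$, and *safe* otherwise.

**Definition.** A packing is *stable* if all outsiders are safe, that is, $\mathrm{lo}(j)\ge b_j$ and $\mathrm{hi}(j)>b_j$ for all $j\in U\setminus F$.

When adjacent arms have distinct means, the stable packings are the independent sets $F\subset U$ with $\sum_{i\in F\cap N(j)}b_i>b_j$ for every outsider $j$.

## 4 UCB-N AND TS-N POLICIES

**Theorem 1.** *Run UCB-N or TS-N on any graph, under Assumption A. Let $F_\infty$ be the set of suboptimal arms pulled infinitely often.*

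*(a) Almost surely $F_\infty$ is a stable packing, and $T_C(n)/\ln n\to b_C$ for each of its cliques. Moreover,*

$$R(n)/\ln n\to\rho(F_\infty)\quad\text{almost surely and in }L^1 .$$

*(b) $\mathbb P(F_\infty=F)>0$ for every stable packing $F$.*

*(c) Let $(Z_i)$ be i.i.d. standard Gaussians, independent of $F_\infty$. Jointly with $F_\infty$,*

$$\frac{R(n)-\rho(F_\infty)\ln n}{\sqrt{\ln n}}\ \Rightarrow\ \sum_{C\text{ of }F_\infty}\Delta_C\kappa_C\sqrt{b_C}\,\max_{i\in C}\sigma_iZ_i .$$

The plan is to show that, with probability bounded below, a policy exploring a packing either stays on it forever, enlarges it, or moves to one of larger potential.

### 4.1 SLACKS

Let $L_i(m):=m(\mu^*-\overline X_{i,m})_+^2/2$ for UCB-N, and $L_i(m):=m\,\mathrm{kl}(\overline X_{i,m},\mu^*)+\frac12\ln m$ for TS-N. The *slack* of $i\in U$ is

$$z_i(t):=b_i\big(L_i(O_i(t))-\ln t\big).$$

It measures how many observations arm $i$ has to spare.

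Fix a large constant $m_0$. Time $t$ is *regular* if at most $t^{0.1}$ suboptimal pulls have been made, and every arm has $O_i(t)\ge m_0$ and $|S_i(O_i(t))|\le O_i(t)^{0.51}$. Let $\mathcal G_n$ be the event that all $t\ge n$ are regular and no suboptimal neighbor of $i^*$ is pulled after time $n$. At a large regular time such a neighbor has at least $t/2$ observations, so it is pulled with probability at most $t^{-2}$. With Lemma 1, this gives $\mathbb P(\mathcal G_n)\to1$. In Sections 4.1 and 4.2, $n$ is large and pathwise statements are made on $\mathcal G_n$.

Put $W_i:=-\kappa_iS_i$. At regular times,

$$b_iL_i(m)=m+W_i(m)+r_i(m),$$

where $r_i(m)=S_i(m)^2/(m\Delta_i^2)$ for UCB-N, and $r_i(m)=b_i(m\,\mathrm{kl}(\overline X_{i,m},\mu_i)+\frac12\ln m)$ for TS-N. Thus $r_i(m)=O(m^{0.02})$, and one observation changes $r_i$ by $O(m^{-0.49})$. It follows that $d$ further observations change $r_i$ by $O(d^{0.05})$: use the second bound if $d\le m^{0.49}$ and the first otherwise. One round changes a slack by $O(1)$. A reward above $\mu^*$ strictly decreases $m+W_i(m)$.

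We observe the process from a stopping time $\tau\ge n$ at a *scale* $u$. The scale is $\mathcal F_\tau$-measurable and exceeds a threshold that does not depend on $n$. For $t\ge\tau$, define the *age* $a$, the *tolerance* $e$ and the counts $m_i$ by

$$a:=\ln(t/\tau),\qquad e:=(u+a)^{0.05},\qquad m_i:=O_i(t)-O_i(\tau).$$

"At age $x$" means at the first $t$ with $a\ge x$. Let $w_i(m):=W_i(O_i(\tau)+m)-W_i(O_i(\tau))$. Given $\mathcal F_\tau$, the $w_i$, $i\in U$, are independent centered random walks with bounded, nondegenerate steps. With $\psi_i(m):=z_i(\tau)+m+w_i(m)$,

$$z_i(t)=\psi_i(m_i)-b_ia+O(m_i^{0.05}).\tag{2}$$

**Lemma 2.** *Suppose all slacks at $\tau$ are at least $-u$. Condition on $\mathcal F_\tau$ and on all rewards, and suppose $|w_i(m)|\le(1+\kappa_i)u+m/2$ for all $i\in U$ and all $m$. With probability at least $1-1/u$, either $\mathcal G_n$ fails or, for all $t\ge\tau$ and $i\in U$:*

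*(i) if $i$ is pulled in round $t+1$, then $z_i(t)\le e$;*

*(ii) $m_i=O(u+a)$, so that the error in (2) is $O(e)$;*

*(iii) if $a\ge1$, then $\max_{m\le m_i}\psi_i(m)\ge b_ia-O(e)$.*

*Proof.* By (i) and (2), arm $i$ is pulled only when $m_i=O(u+a)$. So each arm of $U$ is pulled $O(u+a)$ times, which gives (ii). Let block $k$ consist of the times with age in $[k,k+1)$. For (iii), it suffices that each block $k$ contain a time with $z_i\ge-(u+k)^{0.05}$, since we can then take $k=\lfloor a\rfloor-1$.

For UCB-N, at a regular time the index of $i^*$ is $\mu^*+O(t^{-0.49})$, and $O_i(t)\le t^{0.1}$ for $i\in U$. Comparing indices, $z_i(t)\le o(1)$ if $i$ is pulled next, and $z_i(t)\ge-o(1)$ if $i^*$ is pulled next. The latter happens in every block.

For TS-N, let $m=O_i(t)$ at a regular time. The Beta–binomial identity and Stirling's formula give, uniformly for $y$ near $\mu^*$,

$$\mathbb P(\theta_i>y)=\mathbb P\big(\mathrm{Bin}(m+1,y)\le m\overline X_{i,m}\big)\asymp m^{-1/2}\exp\big(-m\,\mathrm{kl}(\overline X_{i,m},y)\big).$$

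For $y=\mu^*\pm t^{-0.4}$ this is of order $\exp(-L_i(m))\ge\exp(-O(t^{0.1}))$. The event $|\theta_{i^*}-\mu^*|>t^{-0.4}$ has probability at most $\exp(-ct^{0.2})$. Since $m_0$ is large, all other suboptimal samples are below $\mu^*$ with probability at least $1/2$. So $i$ is pulled with probability

$$q_i(t)\asymp t^{-1}\exp(-z_i(t)/b_i).$$

Summing over $t$ shows that (i) fails with probability at most $1/(2u)$. If $z_i<-(u+k)^{0.05}$ throughout block $k$, then $\sum q_i(t)\ge\Lambda_k:=c\exp((u+k)^{0.05}/b_i)$ over the block. The process $\exp(\frac12\sum q_i-\#\{\text{pulls of }i\})$ is a supermartingale. Hence this happens together with at most $(u+k+2)^2$ pulls of $i$ with probability at most $\exp((u+k+2)^2-\Lambda_k/2)$. These bounds sum to less than $1/(2u)$, and a larger number of pulls contradicts (ii). □

Call the run from $\tau$ *typical* if (i)–(iii) hold and

$$|w_i(m)-w_i(m')|\le(u+m)^{0.01}\sqrt{m-m'}\qquad(i\in U,\ 0\le m'\le m).\tag{3}$$

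By Hoeffding's inequality and Lemma 2, if all slacks start above $-u$, then with probability at least $1-2/u$ the run is typical or $\mathcal G_n$ fails. **Unless stated otherwise, we work on typical runs.** There $w_i(m_i)=O((u+a)^{0.51})$, and $\psi_i$ never falls more than $O(e)$ below an earlier value. Therefore

$$z_i(t)\ge z_i(\tau)-b_ia-O(e),\qquad\text{and}\qquad z_i(t)\ge-O(e)\ \text{ if }a\ge1.\tag{4}$$

Now let $F$ be a packing with $|\min_{i\in C}z_i(\tau)|\le u^{0.4}$ for each clique. As long as no outsider has been pulled, all members of $C$ have the same count $m_C$, the number of pulls in $C$ since $\tau$. The last member pulled, if any, has slack at most $e+O(1)$. If none was pulled, all slacks in $C$ have fallen by $b_Ca$. With (4), this gives

$$\min_{i\in C}z_i(t)=O(u^{0.4}+e),\qquad\text{and}\qquad \min_{i\in C}z_i(t)=O(e)\ \text{ if }a\ge u^{0.45}.\tag{5}$$

By (2), during the same period,

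$$m_C=b_Ca-\min_{i\in C}\{z_i(\tau)+w_i(m_C)\}+O(u^{0.4}+e),\tag{6}$$

and each outsider $j$ satisfies

$$z_j(t)-z_j(\tau)=\sum_{C\subset N(j)}m_C+\pi_j+w_j(m_j)-b_ja+O(e).\tag{7}$$

Here $\pi_j\ge0$ counts the pulls of neighbors of $j$ in cliques not contained in $N(j)$. Whenever these formulas keep the slacks of all outsiders above $e$, induction on $t$ and (i) show that no outsider is pulled.

### 4.2 TRANSITIONS

We use two kinds of states. Let $M\ge1$. For an independent set $J\subset U$, a time is *$(J,M)$-ready* if all slacks are at least $-M$ and those of $J$ are at most $M$.

For a packing $F$, a time is *$(F,u,M)$-balanced* if:

- in each clique, $|\min_{i\in C}z_i|\le u^{0.4}$ and $\max_{i\in C}z_i\le M\sqrt u$;
- outsiders have slack at least $\sqrt u/M$, and exposed ones at least $u/M$.

At such a time, an outsider is *close* if it is exposed with slack at most $Mu$, or neutral with slack at most $M\sqrt u$. The scale $u$ is always large in terms of $M$.

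One state *leads to* another if, from any stopping time $\tau\ge n$ in the first, with conditional probability at least some $p>0$, either the second is reached or $\mathcal G_n$ fails. The constant $p$, and any new constant $M'$, may depend on $M$ but not on $n$, $\tau$ or the initial scale. This relation is transitive.

**Lemma 3.** *(a) Any time leads to an $(\emptyset,M)$-ready time, for some constant $M$.*

*(b) For every fixed $u_0$, a $(J,M)$-ready time leads to a $(J',u,2)$-balanced time, with $J'\supset J$ independent and $u\ge u_0$.*

*Proof.* (a) Suppose the smallest slack is $-u<-M$. By (4), it is at least $-\sqrt u$ at age 1, except with probability $2/u$. Iterate. Each interval $[M^{2^k},M^{2^{k+1}})$ contains at most one of the successive values of $u$, so the total failure probability is below $1/2$ for large $M$.

(b) We may assume $u_0\ge M^2$ is large. Let $u_{k+1}:=u_k^4$. One of the $K+1$ disjoint intervals $(\sqrt{u_k},u_k^2]$, $k\le K$, contains no slack. Let $u$ be that $u_k$. Call an arm *near* if its slack is at most $\sqrt u$, and extend $J$ to a maximal independent set $J'$ of near arms.

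Require that the next $\lceil u\rceil$ rewards of each arm of $J'$ exceed $\mu^*$, and that its walk, restarted after this streak, satisfy (3). Require (3) for the other arms. By Assumption A this has probability bounded below in terms of $u_0$, and Lemma 2 applies.

Arms that are not near keep slack above $u^2/2$ until age $u^{0.7}$. By (i) and (2), near arms outside $J'$ are pulled $O(u^{0.6})$ times by age $u^{0.6}$. For $i\in J'$ we have $\psi_i\le\sqrt u$ during the streak, so (iii) forces $m_i>u$ at age $u^{0.6}$. Hence $i$ has been pulled at least $u-O(u^{0.6})$ times. Each near outsider has a neighbor in $J'$, so its slack exceeds $u/2$ between ages $u^{0.6}$ and $u^{0.7}$. No outsider is pulled in that period.

At age $u^{0.6}$, an arm $i\in J'$ has slack at most $O(u^{0.6})$, since it has been observed $O(u^{0.6})$ times after its last pull. At age $u^{0.7}$ its slack is thus at most $O(e)$, whether or not it was pulled again. It is at least $-O(e)$ by (iii), because the maximum there is attained after the streak. □

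For an independent set $J$, call an outsider $j$ *improving* if it is exposed, or neutral with at least two neighbors in $J$. Then $b_j^2>\sum_{i\in J\cap N(j)}b_i^2$. So the independent set $(J\setminus N(j))\cup\{j\}$ has larger potential than $J$.

**Lemma 4.** *Let $J$ be independent and $h$ large. Suppose that $|z_i|\le h^{0.4}$ on $J$, that the smallest slack of an improving arm lies in $[3h/4,h]$, and that the other outsiders have slack at least $h^2$. This leads to a $(J',M')$-ready time with $\omega(J')>\omega(J)$.*

*Proof.* Use the scale $h$, and stop when some improving arm has slack at most $h/2$. Before that time and up to age $h^3$, (6) and (7) show that non-improving outsiders lose $O(h^{1.53})$. So no outsider is pulled.

We claim that we stop by age $h^3$, except with probability $O(h^{-1/2})$. Let $j$ be an improving arm of slack at most $h$. If $j$ is exposed, the claim follows from (6) and (7). If $j$ is neutral, then $m_i=b_ia+O(h^{1.53})$ for $i\in J\cup\{j\}$. By (3), (6) and (7), at integer ages $k\le h^3$,

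$$z_j\le h+Y(k)+O(h^{0.8}),\qquad Y(k):=w_j(\lfloor b_jk\rfloor)-\sum_{i\in J\cap N(j)}w_i(\lfloor b_ik\rfloor).$$

The martingale $Y$ has independent bounded increments and linearly growing variance. By optional stopping, it leaves $(-2h,h^{3/2})$ through the top with probability $O(h^{-1/2})$, and its exit time has mean $O(h^{5/2})$. The claim follows from Markov's inequality.

By (4) we stop at an age at least $ch$, so (5) gives $z_i=O(h^{0.15})$ on $J$. The hypotheses now hold with $h/2$ in place of $h$. Iterate until $h$ is of the order of a large constant. The failure probabilities sum to less than $1/2$. At the end, exchange the improving arm of smallest slack for its neighbors in $J$. □

The next two lemmas use a consequence of Donsker's theorem. Fix $\eta$, a length $D$ and a Lipschitz constant. Take any functions $f_i$ with that Lipschitz constant and $f_i(0)=0$. Then the event

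$$|w_i(m)-\sqrt u\,f_i(m/u)|\le\eta\sqrt u\qquad(i\in U,\ m\le Du)\tag{8}$$

has probability bounded below, uniformly in the $f_i$ and in large $u$. Indeed, these functions form a compact set, and Wiener measure charges every ball around them. The same holds after intersecting with the typical event. We always take $D$ large enough to cover the counts allowed by (ii).

**Lemma 5.** *Let $J$ be a transversal of $F$. An $(F,u,M)$-balanced time leads to a time that is both $(F,u,M')$-balanced and $(J,u,M')$-balanced, at which the safe outsiders of $F$ have slack at least $u/M'$. In the process, all slacks change by at most $u$, and those of neutral outsiders of $F$ by at most $\sqrt u$.*

*Proof.* Let $\delta,\eta>0$ be small in terms of $M$. For $i\in F$, choose $g_i:[0,\infty)\to[0,M+1]$, with Lipschitz constant depending only on $M,\delta,K$, such that in each clique $C$:

- $\sqrt u\,g_i(0)=z_i(\tau)-\min_{k\in C}z_k(\tau)$, and $\min_{i\in C}g_i\equiv0$;
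- each member has an interval of length $\delta/(4K)$ in $[0,\delta/2]$ on which all other members have $g=1$;
- on $[3\delta/4,\infty)$, all members outside $J$ have $g=1$.

To pass from one interval to the next, first lower the new member to 0 and then move the others to 1.

Impose (8) with $f_i(x)=g_i(x/b_i)-g_i(0)$ on $F$ and $f_j=0$ elsewhere. Run until age $\delta u$. For $i\in C$, (2) reads

$$z_i(t)=m_C-b_Ca+\sqrt u\,g_i\big(m_C/(b_Cu)\big)+O(\eta\sqrt u).$$

Taking the minimum over $C$ and using (5) gives $m_C=b_Ca+O(\eta\sqrt u)$. So a member with $g=1$ has slack at least $\sqrt u/2$ and cannot be pulled. Each member is therefore pulled at least $c\delta u$ times.

By (7), the slack of an outsider changes by $(\mathrm{lo}(j)-b_j)a+\pi_j+O(\eta\sqrt u)$. This is $O(\delta u)$ in all cases. It is $O(\eta\sqrt u)$ for neutral arms. For safe arms it is at least $-O(\eta\sqrt u)$ throughout, and at least $c\delta u$ at the end. Hence no outsider is pulled.

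At the end, arms of $F\setminus J$ have slack at least $\sqrt u/2$, so arms of $J$ have slack $O(e)$ by (5). Finally, arms of $F\setminus J$ are neutral for $J$, and an arm exposed for $J$ is exposed for $F$. □

**Lemma 6.** *Consider a $(J,u,M)$-balanced time, with $J$ independent.*

*(a) If a neutral arm $j$ is close, this leads to a time at which $z_i=O(u^{0.05})$ on $J$ and $u^{0.2}-O(1)\le z_j\le u^{0.2}$. All other slacks are then at least $\sqrt u/(2M)$, and have changed by at most $u$.*

*(b) If an improving arm is close, this leads to a $(J',M')$-ready time with $\omega(J')>\omega(J)$.*

*Proof.* (a) Take $\delta,\eta$ small in terms of $M$. Impose (8) with $f_j(x)=-2Mx/(b_j\delta)$ and all other $f_i=0$. Stop when $z_j\le u^{0.2}$. By (6) and (7), this happens before age $\delta u$. Until then the other outsiders change by $O(\delta u)$, and those not exposed lose $O(\eta\sqrt u)$. So no outsider is pulled. By (4) we stop at an age at least $c\sqrt u/M$, and (5) bounds the slacks of $J$.

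(b) If the close arm is neutral, apply (a) and then Lemma 4 with $h=u^{0.2}$. If it is exposed, impose (8) with all $f_i=0$, and stop when some exposed arm has slack at most $u^{0.2}$. By (4), (6) and (7), this happens at an age between $cu/M$ and $O(Mu)$. Non-exposed outsiders have lost only $O(\eta\sqrt u)$. By (5), Lemma 4 applies again with $h=u^{0.2}$. □

A safe arm with $\mathrm{lo}(j)=b_j$ is protected only by part of a clique. We therefore need every member of a clique to be pulled often.

**Lemma 7.** *There is $\gamma>0$ such that the following holds for any clique $C$ and $i\in C$, with probability $1-O(Q^{-\gamma})$. Some integer interval in $[0,Q]$ of length at least $Q^{0.8}$ has $w_i\le w_k-Q^{0.4}$ throughout, for all $k\in C\setminus\{i\}$.*

*Proof.* Let $s_0=0$ and $\ell_0=\lceil Q^{0.8}\rceil$, and define

$$s_{r+1}=s_r+2\ell_r,\qquad \ell_{r+1}=\max\big\{3\ell_r,\ \lceil\max_k w_k(s_{r+1})^2\rceil\big\}.$$

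Then $s_r\le\ell_r$ and $|w_k(s_r)|\le\sqrt{\ell_r}$. Trial $r$ *succeeds* if $w_i\le w_k-\sqrt{\ell_r}$ on $[s_r+\ell_r,s_{r+1}]$ for all $k\ne i$. By Donsker's theorem, this has conditional probability at least some $q>0$. The conditional mean of $\ell_{r+1}/\ell_r$ is at most a constant $B$.

Choose $\beta\in(0,1)$ with $B^\beta(1-q)^{1-\beta}\le1$. By Hölder's inequality, $\ell_r^\beta\,\mathbf 1\{\text{trials }0,\dots,r-1\text{ fail}\}$ is a supermartingale. So all trials with $\ell_r\le Q/3$ fail with probability at most $(3\ell_0/Q)^\beta$. □

Let $\mathcal L_F$ be the event that $F_\infty=F$ and that each clique satisfies

$$T_C(t)=b_C\ln t-\min_{i\in C}W_i(T_C(t))+o(\sqrt{\ln t}).\tag{9}$$

**Lemma 8.** *Let $\tau$ be $(F,u,M)$-balanced. If $F$ is stable, then $\mathbb P(\mathcal L_F\cup\mathcal G_n^c\mid\mathcal F_\tau)\ge p(M)>0$. Otherwise $\tau$ leads to an $(F,v,M')$-balanced time with $v\ge u$ and a close arm.*

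*Proof.* By Lemma 5, after enlarging $M$, we may assume that safe arms have slack at least $u/M$. With probability $1-o(1)$ as $u\to\infty$, Lemma 7 holds for all members and all powers of two $Q\ge u^{1.4}$.

Consider the period before any outsider is pulled. While $m_C$ lies in the interval of Lemma 7 we have $a=O(Q)$ by (6). By (2) and (5), the other members of $C$ then have slack at least $Q^{0.4}-O(M\sqrt u+e)>e$, so every pull in $C$ goes to $i$. By (6), each member has thus been pulled at least $ca^{0.8}$ times whenever $a\ge u^{1.5}$.

For a safe arm $j$, (6) and (7) give

$$z_j(t)\ge u/M+(\mathrm{lo}(j)-b_j)a+\pi_j-O\big((u+a)^{0.51}\big)\ge(u+a)^{0.6}.\tag{10}$$

For $a\le u^{1.5}$, the last inequality comes from the term $u/M$. For larger $a$, either $\mathrm{lo}(j)>b_j$ or $\pi_j\ge ca^{0.8}$.

If $F$ is stable, no outsider is ever pulled and every member is pulled infinitely often. The differences $O_i(t)-T_C(t)$ remain constant for $i\in C$, so (6) yields (9).

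Otherwise, let $v$ be the minimum of $z_j(\tau)$ over exposed arms and of $z_j(\tau)^2$ over neutral arms. Fix a small constant $\eta$ and then $\delta\ll\eta^2$. If $v\le u\max(1/\delta,M^2/\eta^2)$, an arm is already close at scale $u$ for a larger $M$.

If not, run until age $\delta v$. All counts are $O(\delta v)$. By Kolmogorov's inequality, with probability at least $3/4$ all walks stay within $\eta\sqrt v$ over this range. By (2), (6) and (7), members have slack $O(\eta\sqrt v)$, neutral slacks change by $O(\eta\sqrt v)$, and exposed slacks change by $O(\delta v)$. Together with (10), this shows that no outsider is pulled. By (5) and (10), the final time is $(F,v,2)$-balanced, and the arm defining $v$ is close. □

### 4.3 LOCALIZATION

*Proof of Theorem 1(a).* Let $\mathcal L$ be the union of the $\mathcal L_F$ over stable $F$. Call a state *good* if $\mathbb P(\mathcal L\cup\mathcal G_n^c\mid\mathcal F_\tau)$ is bounded below on it, uniformly in $n$ and in large $u$. A state that leads to good states is good.

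We show that all ready and balanced states are good, for every $M$, by downward induction on the potential. It takes finitely many values. Fix a value $\omega$ and assume the claim for larger ones.

*Step 1.* Consider a balanced time of potential $\omega$ with a close arm $j$ that is exposed, or neutral and adjacent to at least two cliques. Choose a transversal $J$ that avoids $N(j)$ wherever possible. Then $j$ is improving for $J$. Lemmas 5 and 6(b) lead to a ready time of larger potential, so the state is good.

*Step 2.* We treat all $(F,u,M)$-balanced times of potential $\omega$, by downward induction on $|F|$. By Lemma 8 and Step 1, we may assume that a close neutral arm $j$ is adjacent to exactly one clique $C$. Then $C\subset N(j)$ and $b_j=b_C$, so $F':=F\cup\{j\}$ is a packing of potential $\omega$. If all arms exposed for $F'$ have slack at least $u/M$, the time is $(F',u,M)$-balanced, hence good.

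Otherwise some arm $k$ is exposed for $F'$ and has slack below $u/M$. Let $J'$ be a transversal of $F'$ for which $k$ is exposed. Its slack shows that $k$ is not exposed for $F$, so $j\in J'$. Replace $j$ by an arm of $C$ to get a transversal $J$ of $F$. Apply Lemma 5 to $J$, and then Lemma 6(a) to $j$.

At the resulting time, consider the packing $F_0:=J\cup\{j\}$, of potential $\omega$. Since $J'$ is one of its transversals, $k$ is exposed for $F_0$, and its slack is at most $3u$. All outsiders of $F_0$ have slack at least $\sqrt u/(2M')$. So the smallest slack $h$ of an arm exposed for $F_0$ satisfies

$$\sqrt u/(2M')\le h\le3u .$$

The slacks of $J$ are $O(u^{0.05})\le h^{0.4}$, and $0\le z_j\le u^{0.2}\le\sqrt h$. The time is therefore $(F_0,h,4M')$-balanced, with a close exposed arm. It is good by Step 1.

*Step 3.* Ready times of potential $\omega$ are good by Lemma 3(b). This completes the induction.

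By Lemma 3(a), there is $p>0$ with $\mathbb P(\mathcal L\cup\mathcal G_n^c\mid\mathcal F_n)\ge p$ for all large $n$. For $H\in\mathcal F_k$ and $n\ge k$, we get $\mathbb P(\mathcal L\cap H)\ge p\,\mathbb P(H)-\mathbb P(\mathcal G_n^c)$. Letting $n\to\infty$ gives $\mathbb P(\mathcal L\mid\mathcal F_k)\ge p$ for all $k$. By Lévy's zero–one law, $\mathbb P(\mathcal L)=1$.

The strong law and (9) give $T_C(n)/\ln n\to b_C$. Lemma 1 and dominated convergence give convergence in $L^1$. □

*Proof of Theorem 1(b).* By Lemma 8, it suffices to find, for arbitrarily large $n$ and $u$, an event $H$ of positive probability with two properties. First, $\mathbb P(\mathcal G_n\mid H)\to1$. Second, with probability at least $1/2$ given $H$, there is an $(F,u,M)$-balanced stopping time $\tau\ge n$ by which $H$ is known to have occurred. Here $M$ must be fixed.

For TS-N, every finite history has positive probability. Let $H$ be a history of length $n$ in which each clique receives $b_C\ln n+O(1)$ pulls, split evenly among its members. All other pulls go to $i^*$, and the rewards keep $|S_i|\le1$. Members have slack $O(\ln\ln n)$. By stability, outsiders have slack at least $c\ln n$. So $n$ is $(F,\ln n,1)$-balanced. Given $H$, the bounds $|S_i(m)|\le m^{0.51}$ persist with probability $1-o(1)$. At regular times, a suboptimal arm observed more than a large multiple of $\ln t$ times is pulled with probability at most $t^{-2}$. Hence $\mathbb P(\mathcal G_n\mid H)\to1$.

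For UCB-N, take $Q$ large, $u=Q^{1.98}$ and $n=\lceil\exp u\rceil$. Let $H$ be the event that each $i\in F$ yields only rewards above $\mu^*$ until $S_i$ first reaches $Q$. These streaks have length $O(Q)$, and $\mathbb P(H)>0$. Given $H$, the following hold with probability $1-o(1)$:

- $|S_i(m)-Q|\le(Q+m)^{0.502}$ for $i\in F$ and all $m$ after its streak;
- $|S_j(m)|\le(Q+m)^{0.502}$ for $j\notin F$ and all $m$;
- the index of $i^*$ is at least $\mu^*$ in all rounds $t\ge\sqrt Q$.

Write $s=\ln t$. From round $\sqrt Q$ on, a suboptimal arm is pulled only if $L_i\le s$. We always have $b_iL_i(m)\ge m-\kappa_iS_i(m)$. So there are $O(Q+s)$ suboptimal pulls, and a suboptimal $j\notin F$ is pulled only if

$$O_j\le b_js+O\big((Q+s)^{0.502}\big).\tag{11}$$

In particular, such arms are pulled $O(Q^{0.502})$ times while $s\le\sqrt Q$. Suboptimal neighbors of $i^*$ are never pulled afterwards.

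Let $\sqrt Q\le s\le u+1$. Some round in $[t/2,t)$ pulls $i^*$, with index $\mu^*+O(t^{-0.49})$. In that round each $i\in F$, with $m$ observations, has $L_i(m)\ge s-1>0$. So its streak is over, and $Q/2\le S_i(m)<m\Delta_i$. Hence

$$m-b_iL_i(m)=\frac{S_i(m)}{\Delta_i}\Big(2-\frac{S_i(m)}{m\Delta_i}\Big)\ge\frac Q2,$$

and $O_i(t-1)\ge b_is+Q/3$. If no outsider has been pulled since $s=\sqrt Q$, each clique has then received at least $b_Cs+Q/4$ pulls. By stability, each outsider has $O_j\ge b_js+Q/4$. This violates (11), because $u^{0.502}=o(Q)$. By induction, no outsider is pulled for $\sqrt Q\le s\le u+1$.

Let $\tau$ be the first round after $n$ that pulls $i^*$. All slacks at $\tau$ are at least $-1$. Outsiders have slack at least $Q/5\ge\sqrt u$. In each clique, the last member pulled has slack $O(1)$, and the counts of the members differ by $O(Q^{0.502})$. By Kolmogorov's inequality, with probability at least $3/4$ their sums $S_i$ differ by $O(\sqrt u)$. As $L_i$ is a Lipschitz function of $(m,S_i(m))$, the time $\tau$ is balanced with a fixed $M$. Finally, all counts are at least $cu$ from time $n$ on, and $Q=o(u^{0.51})$. So $\mathcal G_n$ holds on the three events listed above. □

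*Proof of Theorem 1(c).* Write $s=\ln n$. By (9) and the law of the iterated logarithm, eventually $|T_C(n)-b_Cs|\le s^{0.6}$. By Hoeffding's inequality and the Borel–Cantelli lemma, $W_i$ varies by $o(\sqrt s)$ over this range. So almost surely

$$T_C(n)=b_Cs+\kappa_C\max_{i\in C}S_i(\lfloor b_Cs\rfloor)+o(\sqrt s).$$

The vector $\big(S_i(\lfloor b_is\rfloor)/\sqrt{b_is}\big)_{i\in U}$ converges in law to $(\sigma_iZ_i)_{i\in U}$ conditionally on any event of $\bigcup_k\mathcal F_k$ of positive probability. Such events approximate $\{F_\infty=F\}$, which gives the joint limit. □

**Remark.** The limit of $\mathbb E[R(n)]/\ln n$ exists and equals $\sum_F\mathbb P(F_\infty=F)\rho(F)$. It is at most $\max_I\sum_{i\in I}\Delta_ib_i$, over independent sets $I\subset U$.

## 5 UCB-MaxN POLICY

Under UCB-MaxN, an arm delegates its exploration to a neighbor at least as good as itself. This orders the interactions and removes the randomness.

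Suppose that $N(i)$ has a unique best arm $p(i)$ for each $i\in U$. For the suboptimal arms $j$, in order of increasing mean, define

$$x_j:=\max\Big(\{0\}\cup\Big\{b_i-\sum_{k\in N(i)\setminus\{j\}}x_k\ :\ i\in U,\ p(i)=j\Big\}\Big).$$

Every $k$ in the sum has a smaller mean than $j$, so the recursion is well defined.

**Theorem 2.** *For any reward distributions on $[0,1]$ with these uniqueness properties, UCB-MaxN satisfies $T_j(n)/\ln n\to x_j$ and $R(n)/\ln n\to\sum_j\Delta_jx_j$, almost surely and in $L^1$.*

*Proof.* By Lemma 1, all empirical means converge. So eventually a suboptimal arm $j$ is pulled only for a target $i\in U$ with $p(i)=j$. The index of that target is at least the index of $i^*$, which tends to $\mu^*$. Hence $O_i(t)\le(b_i+o(1))\ln t$ in such a round.

Conversely, by the proof of Lemma 1, for large $t$ the target is $i^*$ in some round of $[t/2,t]$. So $O_i(t)\ge(b_i-o(1))\ln t$ for all $i\in U$.

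Assume the claim for all arms with smaller mean than $j$. Since $O_i=\sum_{k\in N(i)}T_k$, the second bound gives $\liminf T_j(n)/\ln n\ge x_j$. If $j$ is pulled infinitely often, the first bound at its last pull before $n$ gives $\limsup T_j(n)/\ln n\le x_j$. Otherwise this inequality is trivial. Lemma 1 gives convergence in $L^1$. □

## 6 EXAMPLES

Rewards are Bernoulli with means in $(0,1)$. Where only $U$ is described, the optimal arm is isolated.

### 6.1 A RANDOM CONSTANT

Let $U$ be a star with $k\ge2$ leaves of gap $\Delta$ and a center of gap $\delta\in(\Delta/\sqrt k,\Delta)$. For UCB-N, the stable packings are the center alone and the set of leaves. So $R(n)/\ln n$ tends to $2/\delta$ or to $2k/\Delta$, each with positive probability. Two runs on the same instance can differ forever by a factor close to $k$. The regret fluctuates on the scale $\ln n$, against $\sqrt{\ln n}$ without side observations [8].

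### 6.2 EQUAL GAPS

Suppose all arms of $U$ have gap $\Delta$ and demand $b$. Let $\alpha$ be the independence number of the graph induced on $U$. Among packings with $\alpha$ cliques, take one with the most arms. It is stable: an exposed outsider would give a larger independent set, and a neutral one could be added. So on *every* graph, the largest value taken by $\lim R(n)/\ln n$ is exactly $\alpha\Delta b$.

On a star with $k\ge2$ leaves, the only stable packing is the set of leaves. Both UCB-N and TS-N almost surely abandon the center and pay $k\Delta b\ln n$. Pulling only the center would meet every demand for $\Delta b\ln n$.

### 6.3 A HARMFUL EDGE

Let $U$ consist of a star with $k$ leaves of gap $\Delta$ and a center of gap $\Delta/(2\sqrt k)$, together with an isolated arm $d$ of gap $\Delta/(3\sqrt k)$. For UCB-N, the only stable packing consists of the center and $d$, at cost $10\sqrt k/\Delta$.

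Now join $d$ to the center. The only stable packing becomes $d$ with all the leaves, at cost $(6\sqrt k+2k)/\Delta$. One more edge multiplies the asymptotic regret by $(3+\sqrt k)/5$.

### 6.4 TWO CLIQUES

Take a clique $\{i^*,p_1,\dots,p_k\}$, a clique $U=\{v_1,\dots,v_k\}$, and the edges $p_l\leftrightarrow v_l$. Let the means be $0.9$ for $i^*$, $0.5$ for each $p_l$, and $0.4$ for each $v_l$.

For UCB-N, the only stable packing is $U$, so $\mathbb E[R(n)]\sim4\ln n$. For UCB-MaxN, we have $p(v_l)=p_l$, so $x_{v_l}=0$ and $x_{p_l}=8$. Theorem 2 gives

$$\mathbb E[R(n)]\sim3.2\,k\ln n .$$

Theorem 3 of [5], applied to the covering $\{i^*\},\{p_1,\dots,p_k\},U$, asserts a bound of $36\ln n+O(1)$. Here the optimal singleton contributes nothing, as in the trivial covering of [5]. That theorem is therefore false for $k\ge12$. Its proof does not account for pulls made in one clique on behalf of a target in another.

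## 7 CONCLUSION AND FUTURE WORK

The long-run exploration of UCB-N and TS-N is carried by a stable packing of cliques, chosen at random and then kept forever. That of UCB-MaxN is carried by a deterministic greedy cover. This settles the structural question of [5] for these policies, at the level of the exact constant.

Our results are asymptotic. We do not estimate how long localization takes, and we identify the support of the law of $F_\infty$ but not its probabilities. It also remains to treat several optimal arms, and to decide whether UCB-N localizes without Assumption A.
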